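# Stable Real-Time Analog Simulation of Discrete Neural Networks with Logarithmic Precision and Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma proved that a discrete recurrent network can be simulated stably, step for step, by an analog network whose activation function has different finite limits at $\pm\infty$. The error tolerated by that simulation can be exponentially small in the number $n$ of neurons. We remove this precision requirement without any slowdown. Each discrete neuron is replaced by a block of analog neurons, from which its state is read linearly.

For any fixed $\gamma>0$, a discrete network with arbitrary real weights is simulated in real time, on computations of unlimited length, by $O(n^{6+\gamma})$ neurons with $O(\log n)$-bit weights. Adversarial errors of order $n^{-2-\gamma}$ are allowed in every state at every step. The activation may be any nonaffine globally Lipschitz function or any bounded nonconstant monotone function.

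If no bound on the precision is required, a locally Lipschitz activation admits stable real-time simulations of polynomial size exactly when it is not a polynomial. We also show that logarithmic precision is optimal up to a constant factor and is incompatible with keeping the original size. For bounded nondecreasing Lipschitz activations, polynomial bounds on the size and parameters also rule out keeping symmetric weights.

**Keywords:** recurrent neural network, real-time simulation, bounded noise, precision, activation function, small weights

## 1 Introduction

A finite recurrent network of threshold neurons can process an input stream of any length. When the hard limiter is replaced by an analog activation function, the bits are represented only approximately, and the errors are fed back into the network. A correct simulation must keep these errors small forever. It should also keep pace with the input.

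Omlin and Giles [15] gave stable encodings of finite automata in second-order sigmoid networks. Šíma [16] simulated every discrete network in real time by a first-order analog network of the same size, for every activation with different finite limits at $\pm\infty$. His construction preserves symmetric weights. Maass and Orponen [11] found the same technique independently for noisy networks, and Carrasco et al. [4] developed stable encodings for further architectures. The rectifier is covered by using two units per neuron (see, for example, [3]). The area is surveyed in [17].

A simulation that imitates each threshold separately inherits its margin. In [16] the relative error of the states must be less than $\xi/(2nw)$, where $\xi$ is the least nonzero absolute excitation and $w$ is the largest absolute weight. This is exponentially small even for a neuron that compares two binary numbers. The method also needs an activation that can imitate a step, so it says nothing about the sine or the exponential.

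Circuit complexity offers a way to remove large weights. Goldmann, Håstad and Razborov [6] replaced a threshold gate by a polynomial-size circuit of depth two with small weights, and Amano and Maruoka [1] reduced the size. Together with [16], this gives inverse-polynomial error tolerance, but at half speed. Goldmann and Karpinski [7] simulated depth $T$ in depth $T+1$, but their circuit grows with $T$ and does not give one finite network for all input lengths. The comparison of activation functions in [5] and the weight reduction for rectifier networks in [19] allow a constant factor in depth. The recent simulations of threshold circuits by sigmoid circuits in [10] also concern feedforward computation.

We obtain real time, unlimited running time, polynomial size and logarithmic precision simultaneously (Theorem 2). The activation must satisfy a mild regularity condition, which holds for the standard sigmoid, the rectifier, the Gaussian, the sine and the hard limiter itself. To our knowledge, the result is new even for the hard limiter. Theorem 3 extends the inverse-polynomial error tolerance to all activations of [16]. It also shows that, when the precision is unrestricted, polynomials are the only locally Lipschitz activations that do not admit polynomial-size simulations.

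Unlike [16], we represent a bit by an affine function of several neurons, and we preserve neither size nor symmetry. Theorem 4 shows that these changes cannot be avoided in general.

The main new ingredient is Lemma 1. It gives an exact Fourier representation of a threshold function, of total mass $O(n\log n)$, which is constant on a cube of radius $1/(8\sqrt n)$ around each Boolean point. This radius does not depend on the weights or on the output accuracy. One layer can therefore compute the next state and erase the previous error in the same step.

The other tools are known. Reducing large weights by modular arithmetic goes back to [6], and sampling a network from a Fourier integral follows Barron [2]. Lemma 2 is a form of the ridgelet reconstruction formula [18]. Theorem 3 adapts the differentiation argument of Leshno et al. [9], and Theorem 4 uses the energy function of Marcus and Westervelt [12].

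## 2 One-Neuron Simulation

Let $\sigma_H(t)=1$ for $t\ge0$ and $\sigma_H(t)=0$ for $t<0$. A *discrete neuron* with real weights $w_0,\dots,w_n$ computes the *threshold function*
$$f(x)=\sigma_H\Big(w_0+\sum_{i=1}^n w_ix_i\Big),\qquad x\in\{0,1\}^n. \tag{1}$$
Every such function has a representation with integer weights whose absolute values sum to $2^{O(n\log 2n)}$ [13].

For an activation function $\sigma:\mathbb R\to\mathbb R$, write $\Delta_\lambda\sigma(t)=\sigma(t+\lambda)-\sigma(t)$. We call a Borel, locally bounded $\sigma$ *admissible* if, for some integer $d\ge0$ and rational $\lambda>0$, the function $\tau=\Delta_\lambda^d\sigma$ is bounded, is not almost everywhere constant, and satisfies
$$\int_z^{z+1}o_h(t)\,dt\le Ch^\theta\qquad(z\in\mathbb R,\ 0<h\le1) \tag{2}$$
for some $C,\theta>0$. Here $o_h(t)$ is the supremum minus the infimum of $\tau$ on $(t-h,t+h)$.

Every bounded nonconstant monotone function is admissible with $d=0$. Every nonaffine globally Lipschitz function is admissible with $d=1$, because a continuous function whose differences $\Delta_\lambda\sigma$ are constant for all rational $\lambda$ is affine.

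A family of numbers has *height* $q\in\mathbb N$ if its members are integer multiples of $1/q$ with absolute value at most $q$. Throughout,
$$\rho=\frac1{8\sqrt n},\qquad e(t)=\exp(2\pi\mathrm it).$$
Constants may depend on $\sigma$, on $\gamma$ and on displayed subscripts. They never depend on $n$, on the output accuracy or on the simulated weights.

**Theorem 1** *Let $\sigma$ be admissible, $\gamma>0$, $0<\varepsilon\le1/2$ and $D=n/\varepsilon$. There is an integer $q=D^{O(1)}$ such that for every threshold function $f$ of $n$ variables there is a block of analog neurons*
$$G(y)=\sum_{j=1}^Nc_j\,\sigma(v_{j0}+v_j\cdot y) \tag{3}$$
*with parameters of height $q$, for which*
$$N=O(n^4\varepsilon^{-2}D^\gamma),\qquad \sum_j|c_j|=O(n^{3/2}D^\gamma), \tag{4}$$
*and*
$$|G(y)-f(x)|\le\varepsilon\qquad\text{whenever }x\in\{0,1\}^n,\ \|y-x\|_\infty\le\rho. \tag{5}$$

We first write $f$ as an average of sinusoids, then express the sinusoids through $\tau$, and finally draw a finite sample.

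**Lemma 1** *For every threshold function $f$ there are jointly distributed random variables $X\in\mathbb C$ and $\omega\in\mathbb R^n$ such that $|X|\le Cn\log 2n$ and*
$$\mathbb E[X\,e(\omega\cdot y)]=f(x)\qquad\text{whenever }x\in\{0,1\}^n,\ \|y-x\|_\infty\le\rho. \tag{6}$$
*Moreover, for all integers $p\ge1$ and all $y\in[-2,2]^n$,*
$$\mathbb E|\omega\cdot y|^p+\mathbb E\|\omega\|_\infty^p\le C_p\,n^{p/2}. \tag{7}$$

**Proof:** We begin with one coordinate and a frequency $\alpha\in[0,1)$. All estimates will be uniform in $\alpha$. Let $\nu$ equal $\alpha$ with probability $1-\alpha$ and $\alpha-1$ with probability $\alpha$. Put $\varphi(t)=\mathbb E\,e(\nu t)$. Since $\mathbb E\nu=0$ and $\nu\equiv\alpha\pmod 1$,
$$\varphi(0)=1,\qquad\varphi'(0)=0,\qquad\varphi(x+t)=e(\alpha x)\varphi(t)\quad(x\in\mathbb Z). \tag{8}$$
The real part of $e((\frac12-\alpha)t)\varphi(t)$ is $\cos\pi t$. Hence $|\varphi|\ge1/\sqrt2$ on $[-\frac14,\frac14]$, and each derivative of $1/\varphi$ is bounded there.

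Fix a smooth function $\chi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Let $g$ be the $1$-periodic function given by
$$g(t)=\chi(t/\rho)\Big(\frac1{\varphi(t)}-1\Big)$$
for $|t|\le\frac14$, and by zero for $\frac14\le|t|\le\frac12$. By (8), the second factor and its first derivative vanish at zero. Its $k$-th derivative is therefore at most $C_k\rho^{2-k}$ in absolute value on $[-2\rho,2\rho]$, for every $k\ge0$. The Leibniz rule gives $|g^{(k)}|\le C_k\rho^{2-k}$.

Within one period, $g$ is supported in an interval of length $4\rho$. Integration by parts bounds its Fourier coefficients by $|\hat g(m)|\le C_k\rho^3(1+\rho|m|)^{-k}$. Since $\sum_m(1+\rho|m|)^{-2}\le1+2/\rho$, we obtain
$$\sum_{m\in\mathbb Z}|\hat g(m)|(1+\rho|m|)^p\le C_p\rho^2\le\frac{C_p}n\qquad(p\ge0). \tag{9}$$

Write $1+g(t)=\sum_mu_me(mt)$ and $Z=\sum_m|u_m|$. As $g(0)=0$, (9) gives $1\le Z\le1+C/n$. Independently of $\nu$, choose an integer $\mu$ with $\Pr(\mu=m)=|u_m|/Z$, and set $\zeta=Zu_\mu/|u_\mu|$. Then
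$$|\zeta|\le1+C/n,\qquad\mathbb E(\rho|\mu|)^p\le C_p/n\quad(p\ge1). \tag{10}$$
For $x\in\mathbb Z$ and $|t-x|\le\rho$, the definition of $g$ and (8) give
$$\mathbb E[\zeta\,e((\nu+\mu)t)]=\varphi(t)(1+g(t))=e(\alpha x). \tag{11}$$

Now take integer weights in (1), and a positive integer $W\ge\sum_{i=0}^n|w_i|$ with $\log W=O(n\log2n)$. Put $Q=2W+1$. Fourier inversion modulo $Q$ gives, for integers $|z|\le W$,
$$\sigma_H(z)=\sum_{|k|\le W}\beta_k\,e(kz/Q),\qquad\beta_k=\frac1Q\sum_{s=0}^We(-ks/Q). \tag{12}$$
Here $|\beta_0|\le1$, and $|\beta_k|\le1/(Q|\sin(\pi k/Q)|)\le1/(2|k|)$ for $k\ne0$. Thus $L=\sum_k|\beta_k|\le2+\ln W$.

Choose $k$ with probability $|\beta_k|/L$. Given $k$, draw independent triples $(\nu_i,\mu_i,\zeta_i)$ as above, taking for $\alpha$ the fractional part of $kw_i/Q$. Define
$$\omega=\nu+\mu,\qquad X=L\,\frac{\beta_k}{|\beta_k|}\,e(kw_0/Q)\prod_{i=1}^n\zeta_i,$$
where $\nu$ and $\mu$ now denote vectors. Then $|X|\le L(1+C/n)^n=O(n\log2n)$, and (6) follows from (11) and (12).

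To prove (7), condition on $k$. The variables $\nu_iy_i$ are independent, centered and bounded by $2$, so Hoeffding's inequality gives $\mathbb E|\nu\cdot y|^p\le C_pn^{p/2}$. In the expansion of $(\sum_i\rho|\mu_i|)^p$, at most $C_pn^l$ terms involve exactly $l$ distinct indices. By (10), each of them has expectation at most $C_pn^{-l}$. Hence $\mathbb E\|\mu\|_1^p\le C_p\rho^{-p}$. It remains to use $|\omega\cdot y|\le|\nu\cdot y|+2\|\mu\|_1$ and $\|\omega\|_\infty\le1+\|\mu\|_1$. □

**Lemma 2** *Let $\tau$ be bounded, Borel and not almost everywhere constant. For every Schwartz function $F$ on $\mathbb R$ there is a complex Schwartz function $\psi$ on $\mathbb R^2$ such that*
$$F(t)=\iint\psi(a,b)\,\tau(at+b)\,da\,db\qquad(t\in\mathbb R). \tag{13}$$

**Proof:** The distributional Fourier transform of $\tau$ is not supported in $\{0\}$, since otherwise $\tau$ would agree almost everywhere with a bounded polynomial. Hence there is $P\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $K(s)=\int P(u)e(us)\,du$ satisfies $\int\tau K=1$. Write $F(t)=\int\hat F(\xi)e(\xi t)\,d\xi$ and define
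$$\psi(a,b)=\int P(u)\,|u|\,\hat F(-au)\,e(ub)\,du.$$
The function $P(u)|u|\hat F(-au)$ is Schwartz in $(a,u)$, because the support of $P$ is compact and avoids zero. So is its partial Fourier transform $\psi$. The substitution $\xi=-au$ gives $\int\psi(a,s-at)\,da=K(s)F(t)$. Multiplying by $\tau(s)$ and integrating over $s$ proves (13). All the integrals converge absolutely. □

**Proof of Theorem 1:** Assume $\gamma\le1$. By decreasing $\varepsilon$ by a constant factor, we may also assume that $D$ exceeds any given constant. Note that $\varepsilon\ge1/D$, and put $R=\lceil\sqrt n\,D^{\gamma/3}\rceil\le D$.

Fix a smooth $\Lambda\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\Lambda(t-l)=1$. Apply Lemma 2 to $F(t)=e(t)\Lambda(t)$. The function
$$F_R(t)=\sum_{|l|\le R}F(t-l)$$
equals $e(t)$ for $|t|\le R$ and differs from $e(t)$ by at most $1$ everywhere.

Draw independently the pair $(X,\omega)$ of Lemma 1, a uniform integer $l\in[-R,R]$, and a pair $(a,b)$ with density $|\psi|/\|\psi\|_1$. Set
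$$v=a\omega,\qquad v_0=b-al,\qquad Y=(2R+1)\|\psi\|_1\operatorname{Re}\Big(X\frac{\psi(a,b)}{|\psi(a,b)|}\Big).$$
Then $|Y|\le V$ for a number $V=O(n^{3/2}D^{\gamma/3}\log D)$, and $V\le D^3$. By (13),
$$\mathbb E[Y\tau(v_0+v\cdot y)]=\operatorname{Re}\mathbb E[XF_R(\omega\cdot y)]. \tag{14}$$

Redefine $Y$ to be zero when $\max(|a|,|b|,\|\omega\|_\infty)>R$. Whenever $Y\ne0$, we now have $\|v\|_\infty\le R^2$ and $|v_0|\le2R^2$. Let $x,y$ be as in (5). By (7) and the decay of $\psi$, both the discarded event and the event $|\omega\cdot y|>R$ have probability at most $C_pD^{-p\gamma/3}$. Taking $p\ge15/\gamma$ and using (6) and (14), we get
$$\big|\mathbb E[Y\tau(v_0+v\cdot y)]-f(x)\big|\le CVD^{-5}\le\varepsilon/5. \tag{15}$$

Since $|\psi(a,b)|\le C(1+a^2)^{-1}(1+b^2)^{-1}$, condition (2) gives $\iint|\psi(a,b)|o_h(at+b)\,da\,db\le Ch^\theta$, uniformly in $t$. For $h=D^{-5/\theta}$ it follows that
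$$\mathbb E[\,|Y|\,o_h(v_0+v\cdot y)]\le CVh^\theta\le\varepsilon/5. \tag{16}$$

In each of the $2^n$ cubes in (5), choose a grid such that every point of the cube lies within $h/(4nR^2)$ of a grid point in the maximum norm. There are $D^{O(n)}$ grid points in total. Draw
$$N_0=\lceil C'V^2\varepsilon^{-2}n\log D\rceil=O(n^4\varepsilon^{-2}D^\gamma)$$
independent copies $(Y_j,v_{j0},v_j)$. The random variables in (15) and (16) are bounded by $2V\sup|\tau|$. For a large constant $C'$, Hoeffding's inequality and a union bound give a sample for which both empirical means are within $\varepsilon/5$ of their expectations at every grid point. Fix this sample and omit the terms with $Y_j=0$.

Round the numbers $Y_j/N_0$, $v_{j0}$ and the entries of $v_j$ toward zero to multiples of $1/q$. Here $q=D^{O(1)}$ is a multiple of the denominator of $\lambda$ with
$$q\ge2(2n+1)/h,\qquad q\ge5N_0\sup|\tau|/\varepsilon.$$
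Let $G(y)$ be the sum $\sum_j(Y_j/N_0)\tau(v_{j0}+v_j\cdot y)$ with the rounded parameters.

Given $y$ as in (5), take a nearest grid point $y'$ in the same cube. Each rounded excitation at $y$ differs from the unrounded excitation at $y'$ by at most $h/2+h/4<h$. The error $|G(y)-f(x)|$ is therefore bounded by the sum of three terms:

- $\varepsilon/5$ for rounding the outer coefficients;
- $2\varepsilon/5$ for changing the excitations, by the empirical form of (16) at $y'$;
- $2\varepsilon/5$ for the unrounded sum at $y'$, by the empirical form of (15).

This proves (5).

Finally, $\tau$ is a combination of $d+1$ translates of $\sigma$ by multiples of $\lambda$, with integer coefficients of total absolute value $2^d$. Expanding it gives (3) and (4). All parameters are bounded by $D^{O(1)}$, so they have height $q$ if $q$ is chosen large enough. This choice does not depend on $f$. □

## 3 Neural Network Simulation

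A *discrete network* of size $n\ge2$ has a state $x(t)\in\{0,1\}^n$. Some of its neurons are input neurons, and every other neuron $i$ has a threshold function $f_i$. The initial state is arbitrary. At each step an arbitrary set of neurons is updated. An updated input neuron receives an external bit, and any other updated neuron receives $f_i(x(t))$. In the *parallel mode*, all neurons are updated at every step.

A simulating *$\sigma$-network* has the same input neurons and, for each other neuron $i$, a block of analog neurons that is updated exactly when $i$ is. An updated analog neuron takes as its *nominal value* $\sigma$ applied to an affine function of the current states. Before its first update, its nominal value is a prescribed initial value depending on $x(0)$. The nominal value of an input neuron is its bit.

At every time, an adversary chooses the actual states $y(t)$, including those of the input neurons, within $\delta$ of the nominal values. Block $i$ has a *readout* $r_i$, which is a fixed affine function of its states. For an input neuron, $r_i$ is its state. We speak of a *$\delta$-stable real-time simulation* if
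$$|r_i(y(t))-x_i(t)|\le1/3 \tag{17}$$
for all $i$ and $t$, all computations and all choices of the adversary.

Up to an affine recoding of the inputs, the simulation in [16] has this form with blocks of size one. Readouts are not extra neurons and take no time, since their coefficients are absorbed into the weights of the neurons that use them.

**Theorem 2** *Let $\sigma$ be admissible and $\gamma>0$. Every discrete network of size $n$, with arbitrary real weights, has a $\delta$-stable real-time simulation by a $\sigma$-network with*
$$O(n^{6+\gamma})\text{ neurons}\qquad\text{and}\qquad\delta=\Omega(n^{-2-\gamma}).$$
*The weights and readout coefficients have height $n^{O(1)}$, the states are bounded by $n^{O(1)}$, and the error in (17) is at most $\rho$.*

**Proof:** Apply Theorem 1 to each $f_i$, with $\varepsilon=\rho/2$ and with $2\gamma/3$ in place of $\gamma$. Then $D=16n^{3/2}$. Each block $G_i$ has $O(n^{5+\gamma})$ neurons, and its outer coefficients satisfy $\sum_j|c_{ij}|\le S$ for a common bound $S=O(n^{3/2+\gamma})$, $S\ge1$. Define
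$$r_i(y)=\sum_jc_{ij}y_{ij},\qquad\delta=\frac\rho{2S},$$
and let neuron $j$ of block $i$ compute
$$\sigma\Big(v_{ij0}+\sum_{k=1}^nv_{ijk}\,r_k(y)\Big). \tag{18}$$
The argument is affine in $y$, so this is an ordinary first-order neuron.

If $f_i$ is nonconstant, initialize its block with the values that its neurons take at some Boolean point where $f_i$ equals $x_i(0)$. If $f_i$ is constant, use instead the block for the function $x_1$, with all arguments frozen to that constant and absorbed into the biases. Initialize this block with its values at $(x_i(0),\dots,x_i(0))$.

We claim that $r_i$, evaluated on the nominal values, is always within $\rho/2$ of $x_i(t)$. This is true initially, and always true for input neurons. Suppose that it holds at time $t$. The noise changes each readout by at most $S\delta=\rho/2$, so
$$\|r(y(t))-x(t)\|_\infty\le\rho. \tag{19}$$
By (5), the nominal readout of an updated block is then within $\rho/2$ of $f_i(x(t))=x_i(t+1)$. The other blocks keep their nominal values. This proves the claim, and hence (19), for all $t$.

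The weights in (18) are parameters of Theorem 1, products of two such parameters, or sums of at most $n+1$ of them. They therefore have height $n^{O(1)}$. By (19), all excitations are polynomially bounded. Since $\sigma$ is locally bounded and $\Delta_\lambda^d\sigma$ is bounded, $d$ summations give $|\sigma(t)|=O(1+|t|^d)$. Hence the states are polynomially bounded too. □

Rounding every state to a grid of mesh at most $\delta$ is one of the permitted choices of noise. The simulation thus runs indefinitely with $O(\log n)$ bits per weight and per state. For bounded admissible $\sigma$, such as the standard sigmoid, $(2+\gamma)\log_2n+O(1)$ bits per state suffice.

Taking $\sigma=\sigma_H$ and clearing denominators gives a statement about discrete networks alone.

**Corollary 1** *For every $\gamma>0$, every discrete network of size $n$ is simulated in real time, with readout error at most $\rho$, by a discrete network with $O(n^{6+\gamma})$ neurons, integer weights bounded by $n^{O(1)}$ and readout coefficients of height $n^{O(1)}$.*

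If a bit must appear in a single neuron, one can add the neuron $\sigma_H(r_i-\frac12)$, updated at every step. It shows $x_i(t)$ at time $t+1$, and this lag does not accumulate.

For the negative results we need an observation. Suppose that a neuron computes a function $f(u)$ of $m$ input neurons, and run a $\delta$-stable simulation in the parallel mode. Fix all states at time $0$ and the non-input states at time $1$. The latter do not depend on the input presented at time $1$. The readout at time $2$ then yields numbers $c_j,b_j$ and vectors $v_j$ such that
$$\Big|c_0+\sum_{j=1}^Nc_j\big(\sigma(v_j\cdot y+b_j)+\xi_j\big)-f(u)\Big|\le\frac13 \tag{20}$$
whenever $u\in\{0,1\}^m$, $\|y-u\|_\infty\le\delta$ and $\|\xi\|_\infty\le\delta$. Here $N$ is the number of neurons used by the readout.

**Theorem 3**

1. *If $\sigma$ has different finite limits at $\pm\infty$ and $\gamma>0$, then every discrete network of size $n$ has a $\delta$-stable real-time simulation by a $\sigma$-network with $O(n^{6+\gamma})$ neurons and $1/\delta=n^{O(1)}$.*
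2. *If $\sigma$ is Lipschitz on some open interval on which it is not a polynomial, then every discrete network of size $n$ has a $\delta$-stable real-time simulation, for some $\delta>0$, by a $\sigma$-network of polynomial size. The polynomial does not depend on $\sigma$.*
3. *If $\sigma$ is a polynomial, then some discrete network has no real-time simulation by a $\sigma$-network of any size, even for $\delta=0$.*

No bound on the weights is claimed in parts 1 and 2. Parts 2 and 3 together decide the question for all locally Lipschitz activations.

**Proof:** Start with the network of Corollary 1, taking $\gamma=1$ for part 2. Let the positive integer $M=n^{O(1)}$ bound the sum of the absolute coefficients of every excitation and every readout. Suppose that $G(t)=c_0+\sum_{j=1}^Jc_j\sigma(a_jt+b_j)$ and $0<\eta\le1/8$ satisfy
$$|G(z+s)-\sigma_H(z)|\le\frac\eta{2M}\qquad(z\in\mathbb Z,\ |z|\le M,\ |s|\le\eta). \tag{21}$$

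Replace each hard limiter by the $J$ neurons of $G$, absorbing the $c_j$ into the outgoing weights. Initialize these neurons at $z=0$ for the bit $1$ and at $z=-1$ for the bit $0$. Put $\delta=\eta/(2M(1+\sum_j|c_j|))$.

If all bits are represented within $\eta/M$, then all excitations are within $\eta$ of their integer values. By (21), the new bits are again represented within $\eta/M$, noise included. The readout errors therefore never exceed $\rho+\eta\le1/4$. It remains to construct $G$.

For part 1, take $\eta=1/8$ and, with $K$ sufficiently large,
$$G(t)=\frac{\sigma(K(t+\frac12))-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}.$$
This is the scaling used in [16]. It gives $J=1$ and $\delta=\Omega(1/M)$.

For part 2, let $I$ be the given interval, and let $z$ range over the integers in $[-M,M]$. Consider the pairs $(a,b)$ for which all points $az+b$ lie in $I$. For almost all of these pairs, $\sigma$ is differentiable at all those points. We claim that the resulting vectors
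$$\big(\sigma(az+b),\ a\sigma'(az+b)\big)_z$$
span $\mathbb R^{4M+2}$.

Otherwise some nonzero vector $(\alpha_z,\beta_z)_z$ is orthogonal to all of them. Take $u\in C_c^\infty(I)$ and put $U(s)=\int\sigma(b+s)u(b)\,db$. Near zero, $U$ is smooth, and the Lipschitz condition gives $U'(s)=\int\sigma'(b+s)u(b)\,db$. Hence
$$\sum_z\big(\alpha_zU(az)+\beta_z\,aU'(az)\big)=0$$
for almost all small $a$, and by continuity for all small $a$. Differentiating $k$ times at $a=0$ yields
$$U^{(k)}(0)\sum_z\big(\alpha_zz^k+\beta_zkz^{k-1}\big)=0,$$
where the second summand is zero for $k=0$.

Since $\sigma$ is not a polynomial on $I$, for each $k$ we can choose $u$ with $U^{(k)}(0)=(-1)^k\int\sigma u^{(k)}\ne0$. Thus $\sum_z(\alpha_zp(z)+\beta_zp'(z))=0$ for every polynomial $p$. This contradicts Hermite interpolation and proves the claim.

Consequently some $G$ with $J\le4M+2$ satisfies $G(z)=\sigma_H(z)$ and $G'(z)=0$ for all $z$. It satisfies (21) for all sufficiently small $\eta$.

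For part 3, apply (20) to the disjunction of $m$ bits. This gives a polynomial of degree at most $\deg\sigma$ that approximates the disjunction within $1/3$ on $\{0,1\}^m$. Nisan and Szegedy [14] proved that such a polynomial has degree $\Omega(\sqrt m)$, which is a contradiction for large $m$. □

## 4 Limits of the Simulation

The following bounds use only the parallel mode. Their proofs remain valid if each readout is allowed to use all non-input neurons.

**Theorem 4**

1. *Consider the network with $2m$ input neurons and one neuron comparing two $m$-bit numbers. For any $\sigma$ and $\delta>0$, a $\delta$-stable real-time simulation whose readout uses $N$ neurons satisfies $(1+1/(2\delta))^N\ge2^m$. In particular, a simulation of the same size has $\delta\le2^{-m}$.*
2. *Consider the network with $m\ge2$ input neurons and one neuron computing their disjunction. Let $\sigma$ be Borel and $0<\delta\le1\le B$. A $\delta$-stable real-time simulation of any size, with nominal values in $[-B,B]$, satisfies $\delta^3=O(B\log m/m)$ with an absolute constant. Hence $\log_2(B/\delta)\ge(\frac13-o(1))\log_2m$.*
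3. *Let $\sigma$ be bounded, nondecreasing and Lipschitz. There is a family of symmetric discrete networks that has no real-time simulations, even for $\delta=0$, by symmetric $\sigma$-networks with polynomially bounded size, weights and readout coefficients.*

**Proof:** For part 1, let $V$ be the $N\times m$ matrix of weights in (20) that belong to the first number, and put $Z=V[-1,1]^m$. The sets $Vu+\delta Z$, $u\in\{0,1\}^m$, are pairwise disjoint. Otherwise, noise could give two different first numbers the same excitations. Taking the larger of them as the second number would then contradict (20) for the test "first $\ge$ second".

All these sets lie in one translate of $(\frac12+\delta)Z$. Comparing volumes in the column space of $V$, whose dimension $k$ satisfies $1\le k\le N$, gives $2^m\delta^k\le(\frac12+\delta)^k$. This proves part 1.

For part 2, we may assume that $m$ is large, $\delta\ge2/m$ and $B\le m$, since otherwise the claim is immediate. Truncate $\sigma$ to $[-B,B]$, which does not affect (20). Varying $\xi$ in (20) shows that $\sum_{j\ge1}|c_j|\le1/(3\delta)$. The function
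$$P(y)=c_0+\sum_jc_j\sigma(v_j\cdot y+b_j)$$
has $|P(0)|\le1/3$, and therefore $|P|\le B/\delta\le m^2$ everywhere.

Let $g$ have independent centered Gaussian coordinates of variance $s^2=\delta^2/(32\ln m)$. Then $\Pr(\|g\|_\infty>\delta/2)\le2m^{-3}$. Let $u^1,\dots,u^m$ be the unit vectors and $\bar u$ their mean. As $\|\bar u\|_\infty\le\delta/2$, inequality (20) gives
$$\frac1m\sum_{i=1}^m\mathbb EP(u^i+g)-\mathbb EP(\bar u+g)\ge\frac13-O(1/m). \tag{22}$$

For $v_j\ne0$, the Gaussian convolution $S_j(t)=\mathbb E\sigma(t+v_j\cdot g+b_j)$ satisfies $|S_j''|\le B/(s^2\|v_j\|_2^2)$. In its Taylor expansion about $v_j\cdot\bar u$, the linear terms cancel on averaging. Thus
$$\Big|\frac1m\sum_iS_j(v_{ji})-S_j(v_j\cdot\bar u)\Big|\le\frac B{2s^2m}.$$
Terms with $v_j=0$ contribute nothing. The left side of (22) is therefore at most $16B\ln m/(3\delta^3m)$, which proves part 2.

For part 3, we use the symmetric discrete networks of Goles and Martínez [8]. They have $n$ neurons, no inputs, and a parallel computation with $x(t+1)\ne x(t-1)$ for $2^{\Omega(n)}$ consecutive steps. Write a noiseless symmetric simulation as
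$$z(t+1)=Vy(t)+b,\qquad y_j(t)=\sigma(z_j(t))\quad(t\ge1).$$
Put $\Gamma(z)=z\sigma(z)-\int_0^z\sigma$. For $t\ge2$, consider the energy [12]
$$E(t)=-y(t)\cdot Vy(t-1)-b\cdot\big(y(t)+y(t-1)\big)+\sum_j\big(\Gamma(z_j(t))+\Gamma(z_j(t-1))\big).$$
Let $L>0$ be a Lipschitz constant of $\sigma$. The symmetry of $V$ and the monotonicity of $\sigma$ give
$$E(t)-E(t+1)=\sum_j\int_{z_j(t-1)}^{z_j(t+1)}\big(\sigma(s)-y_j(t-1)\big)\,ds\ge\frac{\|y(t+1)-y(t-1)\|_2^2}{2L}.$$

Under the assumed polynomial bounds, $|E(t)|\le n^{O(1)}$. Whenever $x(t+1)\ne x(t-1)$, some readout changes by at least $1/3$, so the energy drops by at least $n^{-O(1)}$. This can happen only polynomially often, which is a contradiction. □

The order $\log n$ of the precision in Theorem 2 is thus optimal. We do not claim that the exponents $6$ and $2$ in that theorem are optimal. Our blocks are obtained by random sampling, and an efficient deterministic construction with the same bounds is left open.
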